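# Scheduling jobs that heat up when machines have to travel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study jobs that sit at the points of a metric space and are served by travelling machines. A job heats up while it is processed, cools down otherwise, and must never overheat, so it may have to be visited many times. With one machine and the makespan objective, this is the intermittent travelling salesman problem. Lambers, Pendavingh, Spieksma and Swennenhuis solved the case of common rates and no travel times. We prove that the problem with travel times has a constant-factor approximation algorithm, for every metric, any number of machines, job-dependent heating rates and a common cooling rate. One schedule achieves this simultaneously for the makespan and for the weighted sum of completion times. For the makespan on one machine the factor is 10. If the cooling rates also depend on the job, we obtain a factor $O(\log(k+2))$ on one machine, where $k$ is the largest total heat of a job. All algorithms are deterministic and run in polynomial time, even if the number of visits is exponential.

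## 1 Introduction

Lambers et al. [13] recently analysed a scheduling model in which every job has a temperature. Processing raises the temperature, idling lowers it, and a threshold may not be crossed. In their model a machine changes jobs at no cost. It can therefore imitate fractional loads by alternating very quickly, and this leads to exact algorithms.

In the application behind the model, changing jobs means moving a tool, which takes time. Fast alternation is then ruled out. A schedule has to decide where it pays to wait for a job to cool, and where it is better to leave and come back. We show that these decisions can be made in polynomial time at the loss of a constant factor.

### 1.1 Motivation

The *intermittent travelling salesman problem* of Pham, Leyman and De Causmaecker [15, 17] models a drill or laser that treats given spots of a workpiece without melting it. It is the first motivation given in [13], where the travel times are set aside. The algorithmic work on it that we know of is computational, and we are not aware of an earlier approximation guarantee.

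If heating is about as fast as cooling, the makespan is easy to approximate: follow a short tour and finish each job on the spot. When cooling is much slower, this rule wastes nearly all of its time. Repeating a tour through all unfinished jobs can be just as bad, for instance when two jobs are far apart. We want a guarantee that does not depend on the rates, the distances or the number of visits.

### 1.2 Related Literature

Without travel times, Lambers et al. [13] minimize the sum of completion times for common rates by linear programming. They minimize the makespan for arbitrary rates by a formula. With travel times and negligible processing times, the two objectives give the metric path TSP and the minimum latency problem. Both are APX-hard (see [5]), so a constant factor is the best type of guarantee available in general metrics.

Several routing problems involve repeated visits. In the many-visits TSP, each point must be visited a prescribed number of times. Bérczi et al. [3, 4] give constant factors for one and for several salesmen. There the visits may follow each other immediately, whereas in our problem they must be spread out in time.

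In patrolling [1, 19] and replenishment [6], the time between visits is bounded from *above*. These papers give logarithmic factors in general metrics and constant factors on trees. Cooling bounds the time between visits from *below*. Waiting then becomes useful, and different machines can obstruct each other.

Our proofs use several known techniques. We round a cut relaxation with Jain's theorem [12]. We decompose the result with the arborescence packing theorem of Bang-Jensen, Frank and Jackson [2], in the algorithmic form that Post and Swamy [18] developed for latency problems. Covering each site by a prescribed number of distinct rooted tours is also a step in recent work on directed orienteering [20]. We further use tour splitting [7], doubling [5], random delays [14], moat growing [9], and radii in the spirit of Mettu and Plaxton [16]. The new ingredients are the cut inequality of Lemma 1, the repair of conflicts between machines in Section 4, and the sharing of waiting time in Section 6.

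## 2 Problem Statement

An instance has a set $J$ of $n$ jobs, a depot $o$, and symmetric travel times $d$ on $J\cup\{o\}$ that satisfy the triangle inequality. Job $j$ has a processing time $p_j>0$, a weight $w_j>0$, a heating rate $\beta_j>0$ and a cooling rate $\alpha_j<0$. All data are rational.

There are $m$ machines, which start at the depot. A schedule obeys the following rules.

- At any time a machine travels, waits, or processes the job at its location. It changes activity finitely often.
- No job is processed by two machines at once.
- The temperature of job $j$ starts at $0$. It changes at rate $\beta_j$ while $j$ is processed. Otherwise it changes at rate $\alpha_j$ until it reaches $0$.

A schedule $S$ is *feasible* if it completes every job and no temperature exceeds $1$. We write $C_j(S)$ for the completion time of $j$, and
$$U_S(t)=\sum_{j:\,C_j(S)>t}w_j$$
for the weight that is unfinished at time $t$.

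It is convenient to work with
$$\tau_j=1/|\alpha_j|,\qquad k_j=\beta_jp_j,\qquad q_j=p_j+\tau_j\max\{0,k_j-1\}.$$
Here $\tau_j$ is the time to cool down completely and $k_j$ is the total heat of the job. As in [13], $q_j$ is the least time in which $j$ can be finished on its own. Hence $C_j(S)\ge d(o,j)+q_j$. If $m\ge n$, all these bounds can be attained at once, so we assume $m\le n$. We put $k=\max_j k_j$.

We prove the following results.

- If all jobs have the same cooling rate, one schedule approximates the makespan and the weighted sum of completion times within an absolute constant, for every $m$ (Section 4).
- For the makespan on one machine, a factor of $10$ can be achieved (Section 5).
- For job-dependent cooling rates, the factor is $O(\log(k+2))$ on one machine and $O(\log(nk+2))$ in general. The constant factor also holds under Newton's law of cooling (Section 6).

Since $k$ may be exponential in the input size, our algorithms describe a schedule by polynomially many routines, each with the number of times it is repeated and the spacing of the repetitions.

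### 2.1 An example

A natural plan is to group the jobs by the number of visits they need and to treat the groups one after another. The diamond graphs, known from online Steiner trees [11], show that this cannot give a constant factor.

Let $G_0$ be an edge of length $1$ with the depot at one end. Obtain $G_i$ from $G_{i-1}$ by replacing every edge with two parallel paths, each made of two edges of half the length. Let $J_i$ be the set of $2\cdot4^{i-1}$ new vertices. The jobs are $J_1\cup\dots\cup J_L$, with the distances of $G_L$. Take $m=1$, all $\tau_j=1$, and $k_j=2^{L-i}$ for $j\in J_i$. Let the heating rate be so large that the total processing time is at most $1$.

The edges of $G_L$ split into $2^L$ paths of length $1$ that start at the depot, and job $j$ lies on $k_j$ of them. Follow each path, adding one unit of heat to each of its jobs, and return idle. This is feasible and takes time at most $2^{L+1}+1$.

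Now consider $J_i$ alone. A stop of length $s$ at a job adds heat at most $1+s$, and it is preceded by a trip of length at least $2^{-i}$. Each unit of heat therefore costs time at least $2^{-i}$. The total heat of $J_i$ is $2^{L+i-1}$, so this group alone needs time $2^{L-1}$. Treating the groups separately thus loses a factor of at least $L/5=\Omega(\log n)$. A good schedule must let jobs with very different needs share the same trips.

## 3 Preparatory Insights

In this section the cooling rates are arbitrary. For a vector $y$ indexed by jobs, $y(X)$ denotes its sum over $X$. For a vector $x$ indexed by pairs of points, let $d(x)=\sum_{uv}d(u,v)x_{uv}$, and let $x(\delta(X))$ be its sum over the pairs with exactly one element in $X$.

A *pass* over job $j$ is a period of processing that adds heat at most $1$. If any two passes over $j$ are at least $\tau_j$ apart, then $j$ does not overheat.

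Our lower bound says that the heat of a job must be paid for in every set that contains it, either by entering the set or by spending time there.

**Lemma 1.** *Consider a feasible schedule during $[0,t]$, and let $D$ be its total travel time in this period. There are nonnegative vectors $x$ on the pairs of jobs and $e,y$ on the jobs, with $d(x)\le D/2$, $e(J)\le m$ and $y(J)\le mt$, such that*
$$x(\delta(X))+e(X)+y(X)/\tau_j\ \ge\ k_j \tag{1}$$
*whenever $j\in X\subseteq J$ and $j$ is completed by time $t$.*

*Proof.* The *current job* of a machine is the last job at which it has arrived. Let $y_u$ be the total time, summed over the machines, during which $u$ is current. Let $x_{uv}$ be half the number of times that a current job changes from $u$ to $v$ or from $v$ to $u$. Every machine that reaches a job contributes $1/2$ to $e$ at its first job and $1/2$ at its last job. The three bounds follow, the first by the triangle inequality.

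A *stay* is a maximal period during which the current job of one machine lies in $X$. Counting the two ends of each stay shows that there are $x(\delta(X))+e(X)$ stays. Their total length is $y(X)$, and $j$ is processed only during stays. In a period of length $s$, job $j$ loses heat at most $s/\tau_j$. Its temperature remains in $[0,1]$, so it receives heat at most $1+s/\tau_j$. Summing over the stays gives (1). ∎

Call a job *hot* if $k_j>2$, and *mild* otherwise. Let $\operatorname{mst}(A)$ be the length of a minimum spanning tree on $A\cup\{o\}$. A set $A\subseteq J$ is *$t$-light*, with *witness* $(x,y)\ge0$, if

- **(L1)** $d(o,j)+q_j\le t$ for all $j\in A$;
- **(L2)** each of $p(A)$, $\operatorname{mst}(A)$, $d(x)$ and $y(J)$ is at most $mt$;
- **(L3)** $x(\delta(X))+y(X)/\tau_j\ge k_j$ for all hot $j\in A$ and all $X\subseteq J$ containing $j$.

By (L1), a hot job in a $t$-light set satisfies
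$$\tau_j\le t\qquad\text{and}\qquad k_j\tau_j\le2t. \tag{2}$$

**Lemma 2.** *Given $t>0$, one can compute in polynomial time a $4t$-light set $A$, with a witness, such that $w(J\setminus A)\le2U_{S^*}(t)$ for every feasible schedule $S^*$.*

*Proof.* We use variables $c\in[0,1]^J$, $y\ge0$ on $J$, $x\ge0$ on the pairs of $J$, and $x'\ge0$ on the pairs of $J\cup\{o\}$:
$$
\begin{array}{lll}
\min&\sum_jw_j(1-c_j)\\
\text{s.t.}&c_j=0&\text{if }d(o,j)+q_j>t,\\
&\sum_jp_jc_j\le mt,\quad y(J)\le2mt,\\
&d(x)\le mt,\quad d(x')\le mt,\\
&x'(\delta(X))\ge c_j&j\in X\subseteq J,\\
&x(\delta(X))+y(X)/\tau_j\ge k_jc_j&j\in X\subseteq J,\ j\text{ hot}.
\end{array}
$$
The cut constraints can be separated by minimum cut computations, so this program is solvable in polynomial time.

A schedule $S^*$ gives a solution of value $U_{S^*}(t)$. Let $c$ indicate the jobs completed by time $t$, and let $x'$ count the moves completed by then. Take $x$ from Lemma 1, and use $y+te$ in place of $y$. The last constraint follows from (1), since a completed hot job has $\tau_j\le t$.

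Take an optimal solution and put $A=\{j:c_j\ge1/2\}$. Then $w(J\setminus A)$ is at most twice the optimal value. The vector $2x'$ satisfies the cut relaxation of the Steiner tree problem with terminals $A\cup\{o\}$. A minimum spanning tree on the terminals costs at most twice the value of that relaxation [8], so $\operatorname{mst}(A)\le4mt$. The other conditions hold with witness $(2x,2y)$. ∎

To turn cut inequalities into routes, we use two known theorems.

**Theorem A** (Jain [12]). *Let an undirected graph have nonnegative edge costs and integer connectivity requirements between pairs of vertices. One can find in polynomial time integer edge multiplicities that meet the requirements and cost at most twice as much as the cheapest fractional multiplicities that do so.*

The requirements may be given in binary: one first fixes the integer part of an optimal fractional solution and then rounds the remainder.

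**Theorem B** (Bang-Jensen, Frank and Jackson [2]; Post and Swamy [18]). *Let a digraph have nonnegative integer arc weights and a root $o'$. Suppose that at every other vertex the entering weight is at least the leaving weight. Let $\lambda(v)$ be the minimum weight of a cut from $o'$ to $v$, and let $R\geq 0$ be an integer. In time polynomial in the binary input size, one can find out-arborescences rooted at $o'$, not necessarily spanning and with integer multiplicities, such that no arc is used more often than its weight and each $v\ne o'$ lies in $\min\{R,\lambda(v)\}$ of them.*

A *loop* is a closed tour through one or more distinct jobs. Families of loops are counted with multiplicity. Given integers $r_j\ge0$, a *fractional cover* is a pair $(x,z)\ge0$ with $x(\delta(X))+z(X)\ge r_j$ whenever $j\in X\subseteq J$.

**Lemma 3.** *Given $r$ and $\tau>0$, one can compute in polynomial time a family $\mathcal L$ of loops such that each job $j$ lies on exactly $r_j$ loops, and*
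$$\sum_{\Lambda\in\mathcal L}\bigl(\operatorname{length}(\Lambda)+\tau\bigr)\le8d(x)+2\tau z(J)$$
*for every fractional cover $(x,z)$.*

*Proof.* Add a vertex $o'$ to the complete graph on $J$. Give the edge $uv$ cost $4d(u,v)$, and give each edge at $o'$ cost $\tau$. Require connectivity $r_j$ between $j$ and $o'$. The fractional solutions are exactly the fractional covers. Theorem A therefore yields an integral cover $(\bar x,\bar z)$ with
$$4d(\bar x)+\tau\bar z(J)\le8d(x)+2\tau z(J).$$

Give both arcs between $u$ and $v$ weight $\bar x_{uv}$, and give the arc from $o'$ to $u$ weight $\bar z_u$. This digraph satisfies the hypothesis of Theorem B, and $\lambda(j)\ge r_j$. Apply the theorem with $R=\max_jr_j$, and delete $o'$ from every arborescence. At most $\bar z(J)$ trees remain, of total length at most $2d(\bar x)$, and $j$ lies in at least $r_j$ of them.

Double and shortcut each tree to obtain a loop. Finally, shortcut the surplus occurrences of each job and discard empty loops. For each job this splits at most one class of identical loops in two, so the number of distinct loops stays polynomial. ∎

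The last tool distributes work over the machines. A *task* is a routine for one machine that begins and ends at the same job. Identical tasks may be given with a multiplicity.

**Lemma 4.** *Let $A$ be $t$-light.*

1. *Suppose that tasks at jobs of $A$ last at most $ct$ each and at most $cmt$ in total. They can be distributed in polynomial time so that each machine, starting and ending at the depot, needs time at most $(2c+4)t$. Copies of a task on one machine are consecutive.*
2. *The mild jobs of $A$ can be completed in time $O(t)$, with all machines starting and ending at the depot.*

*Proof.* Let one machine walk around the doubled spanning tree and perform each task when it first reaches the task's job. This takes time at most $(c+2)mt$. Divide this period into $m$ equal parts, and give machine $i$ the tasks that start in part $i$. It needs time at most $t$ to get there, $(c+2)t+ct$ for its stretch, and $t$ to return.

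For the second statement, use two such rounds, separated by a pause of length $2t$. The first round adds heat $\min\{1,k_j\}$ to each mild job $j$. The second adds the remaining heat, which is at most $\min\{1,t/\tau_j\}$ by (L1). The pause makes room for this amount. ∎

## 4 Minimizing the sum of completion times

In this section and the next, all jobs have the same cooling time $\tau$. Our main result compares the computed schedule with every other schedule at every moment.

**Theorem 1.** *There are an absolute constant $\gamma$ and a deterministic polynomial-time algorithm with the following property. Given an instance with a common cooling rate and any number of machines, the algorithm computes a feasible schedule $S$ such that*
$$U_S(\gamma t)\le2\,U_{S^*}(t)$$
*for all $t\ge0$ and all feasible schedules $S^*$.*

Taking $t=C_{\max}(S^*)$, and using $\sum_jw_jC_j(S)^h=\int_0^\infty ht^{h-1}U_S(t)\,dt$, we obtain the following.

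**Corollary 1.** *For every feasible $S^*$ and every $h\ge1$, this schedule satisfies*
$$C_{\max}(S)\le\gamma\,C_{\max}(S^*)\qquad\text{and}\qquad\sum_jw_jC_j(S)^h\le2\gamma^h\sum_jw_jC_j(S^*)^h.$$

The theorem rests on the fact that lightness is sufficient for a short schedule.

**Lemma 5.** *There is an absolute constant $c_0$ with the following property. Given a $t$-light set $A$ with a witness and a common cooling time, one can compute in polynomial time a feasible schedule for $A$ of length at most $c_0t$, in which all machines start and end at the depot.*

*Proof of Theorem 1.* Let $t_0=\min_j(d(o,j)+q_j)$ and $t_i=2^it_0$. Let $A_i$ be the set that Lemma 2 returns for $t_i$. In phase $i=0,1,\dots$, run the schedule of Lemma 5 for $A_i$, with the machines idling wherever they would process a job that is already finished. A phase finishes every job that it touches, so all unfinished jobs are cold when a phase begins. Phase $i$ lasts at most $4c_0t_i$, and hence it ends by time $8c_0t_i$.

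Once $t_i\ge\sum_j(2d(o,j)+q_j)$, a single machine can finish everything by time $t_i$, and so $A_i=J$. The number of phases is therefore polynomial.

Put $\gamma=16c_0$. If $t<t_0$, then $U_{S^*}(t)=w(J)$ and there is nothing to prove. Otherwise choose $i$ with $t\le t_i<2t$. All jobs of $A_i$ are finished by time $\gamma t$, so
$$U_S(\gamma t)\le w(J\setminus A_i)\le2U_{S^*}(t_i)\le2U_{S^*}(t).\qquad∎$$

*Proof of Lemma 5.* Lemma 3 will supply enough visits at the right total cost. The difficulty is that visits by different machines may fall at nearly the same time, and then only one of them can be used. We make such conflicts rare by delaying the machines, and then repair the jobs that still suffer from them.

The schedule consists of four stages for disjoint sets of jobs. Each stage lasts $O(t)$ and starts and ends at the depot.

The first stage completes the mild jobs by Lemma 4. For a hot job $j\in A$, let $r_j$ be the power of two with $r_j<k_j\le2r_j$. We process $j$ in $2r_j$ passes of length $a_j=p_j/(2r_j)$.

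If $a_j>\tau$, we make all these passes on the spot, each followed by a rest of length $\tau$. This is a task of length at most $2p_j$. The second stage performs these tasks using Lemma 4.

Let $V$ be the set of remaining jobs, and assume that it is not empty. Then $a_j\le\tau\le t$ for all $j\in V$.

**Patches.** The *size* of a sequence of distinct jobs is the time needed to travel along it and make one pass over each job. A *patch* is a sequence of size at most $2\tau$. A machine can serve a patch and return to its first job in time $4\tau$.

A sequence of size $s$ can be cut into at most $1+s/\tau$ patches. To do so, group its jobs by the interval $[i\tau,(i+1)\tau)$ in which their pass starts.

**Claim 1.** *We can compute a family $\mathcal P$ of at most $11mt/\tau$ patches in which each $j\in V$ occurs exactly $r_j$ times.*

*Proof.* By (L3), the pair $(x,y/\tau)$ is a fractional cover for the requirements $r_j$ on $V$ and $0$ elsewhere. Lemma 3 gives loops with $\sum(\operatorname{length}+\tau)\le10mt$. The passes add $\sum_jr_ja_j\le mt$ to the total size. Open each loop and cut it into patches. ∎

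Let $K$ be the power of two with $2t/\tau\le K<4t/\tau$. By (2), $r_j\le K$ for all $j\in V$. For $\ell\ge0$, define *level* $\ell$ as $V_\ell=\{j\in V:r_j=K/2^\ell\}$.

**Claim 2.** *Each level can be partitioned into sequences, called chains, with the following property. Let $g_j=a_j+\tau$ if $j$ is first in its chain, and $g_j=a_j+d(j',j)$ if $j$ has predecessor $j'$. Then*
$$\sum_{j\in V_\ell}r_jg_j\le11mt.$$

*Proof.* Write $r=K/2^\ell$. The pair $(x/r,\,y/(r\tau))$ is a fractional cover for the requirements $1$ on $V_\ell$ and $0$ elsewhere. Open the loops that Lemma 3 gives for these requirements. Then $g(V_\ell)\le10mt/r+a(V_\ell)\le11mt/r$. ∎

**Delays.** Regard each member of $\mathcal P$ as a task of nominal length $\tau$ at its first job, and distribute these tasks by Lemma 4. Each machine receives $O(t/\tau)$ patches and a route of length $O(t)$.

Divide time into *slots* of length $11\tau$. A machine uses one slot for each patch, and $\lceil s/\tau\rceil$ slots for a trip of length $s$. It needs $O(t/\tau)$ slots in total. In addition, machine $i$ first waits at the depot for $s_i\in\{0,\dots,K-1\}$ slots.

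Let $N_j$ be the number of pairs of members of $\mathcal P$ that both contain $j$ and fall in the same slot. Then $j$ occurs in at least $r_j-N_j$ distinct slots. Call $j$ *blocked* if $N_j>r_j/2$. Put $\theta_\ell=(2/3)^\ell$.

**Claim 3.** *We can compute delays for which*
$$\sum_\ell\frac1{\theta_\ell}\sum_{j\in V_\ell\text{ blocked}}r_jg_j\le44mt. \tag{3}$$

*Proof.* The left side is at most
$$\Phi=\sum_\ell\frac1{\theta_\ell}\sum_{j\in V_\ell}2g_jN_j,$$
which is a weighted count of the pairs of patches that share a slot. Two patches on the same machine never do so.

Choose $s_1,s_2,\dots$ in turn, each time minimizing the contribution of the pairs formed by machine $i$ and the earlier machines. Any such pair shares a slot for at most one of the $K$ values of $s_i$. The minimum is at most the average, so $\Phi$ is at most $1/K$ times the total weight of all pairs. Job $j$ belongs to fewer than $r_j^2/2$ pairs. By Claim 2,
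$$\Phi\le\sum_\ell\frac1{\theta_\ell}\sum_{j\in V_\ell}r_jg_j\,\frac{r_j}{K}\le11mt\sum_{\ell\ge0}\Bigl(\frac34\Bigr)^\ell=44mt.$$

The copies of a patch on one machine occupy an interval of slots. The function of $s_i$ that we minimize is therefore piecewise linear, with polynomially many integer breakpoints, and it can be minimized in polynomial time. ∎

**Repair.** A *run* is a maximal stretch of consecutive blocked jobs in a chain. Its *load* is the sum of the values $g_j$ over its jobs. If the run does not begin its chain, the preceding job is its *host*. The host is not blocked and has the same level as the run. Starting at the host, a machine can make one pass over every job of the run and return, in time at most twice the load.

We would like every run to be served whenever its host is. This may overfill some slots, so we first *detach* certain groups of runs.

- Each run without a host is detached as a group of its own.
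- Then, for each level $\ell$ and each distinct patch $B\in\mathcal P$ in turn, consider the runs of level $\ell$ that are still attached and have their host in $B$. If their total load exceeds $\theta_\ell\tau$, detach them as one group.

**Claim 4.** *The jobs in detached runs can be completed in time $O(t)$.*

*Proof.* Consider a group of level $\ell$ with total load $G$. If it is a run without a host, then $G\ge\tau$ and the run has size at most $G$. Otherwise $G>\theta_\ell\tau$, and we concatenate the runs in the order in which their hosts appear in $B$. By the triangle inequality, the resulting sequence has size at most $2\tau+2G$. In both cases the group can be cut into at most
$$3+\frac{2G}{\tau}\le\frac{5G}{\theta_\ell\tau}$$
new patches.

With $r=K/2^\ell$, turn each new patch into a task that repeats the following $2r$ times: serve the patch, return to its first job, and rest for time $\tau$. By (2), this task lasts at most $10r\tau\le20t$. By (3), all these tasks together last at most $50\cdot44\,mt$. They concern disjoint sets of jobs, so they cannot conflict, and Lemma 4 applies. ∎

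Claim 4 provides the third stage. The fourth stage follows the delayed slot schedule. In each slot, an unblocked job that occurs in one or more of the current patches is assigned to the lowest-numbered machine among them. That machine makes one pass over the job. If the job hosts an attached run, the machine also makes one pass over every job of this run. All other occurrences of jobs in the patches are skipped.

In every patch, the attached runs of level $\ell$ have total load at most $\theta_\ell\tau$. A machine that serves a patch is therefore busy for at most
$$4\tau+2\tau\sum_{\ell\ge0}\theta_\ell=10\tau$$
in that slot. The last $\tau$ time units of every slot are thus free of processing. Each job receives at most one pass per slot, so no job overheats.

Every unblocked job $j$ receives at least $r_j/2$ passes. The same holds for every job in an attached run, because its host has the same level. We execute the slot schedule four times and omit surplus passes. This completes all remaining jobs in time $O(t)$.

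Finally, the slots fall into polynomially many intervals in each of which every machine repeats one routine, travels or waits. Omitting surplus passes adds at most one breakpoint per job. The description of the schedule is therefore computed in polynomial time. ∎

## 5 Minimizing the makespan

Corollary 1 covers the makespan for every $m$, but with a large constant. On one machine there are no conflicts to repair, and Lemma 3 can be applied directly.

**Theorem 2.** *For one machine and a common cooling rate, one can compute in polynomial time a feasible schedule that completes all jobs and returns to the depot within $10$ times the makespan of any feasible schedule.*

The factor therefore also holds when the return trip counts towards the objective, as it does in [15].

*Proof.* Consider any feasible schedule, with makespan $M$ and travel time $D$. Then
$$D+p(J)\le M\qquad\text{and}\qquad(k-1)\tau\le M.$$
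Hoogeveen's algorithm [10] finds a Hamiltonian path with one prescribed end whose length is at most $3/2$ times the minimum. It gives us a path from $o$ through all jobs, of length at most $3D/2$.

Suppose first that $k\le3$. For $i=1,2,3$, put $h_i(s)=\min\{1,\max\{0,s-i+1\}\}$. Traverse the path three times, in alternating directions. In traversal $i$, add heat $h_i(k_j)$ to job $j$. Before traversals $i=2,3$, rest for time $\tau h_i(k)$, which makes room for this heat. The rests add up to at most $M$. Including the return to the depot, the schedule takes time at most
$$\tfrac92D+D+p(J)+M\le\tfrac{13}2M.$$

Now suppose that $k>3$, so that $\tau<M/2$. Split job $j$ into $\lceil k_j\rceil$ equal passes, and apply Lemma 3 with $r_j=\lceil k_j\rceil-1$. With the vectors that Lemma 1 gives for $t=M$, the pair $(x,\,e+y/\tau)$ is a fractional cover. Hence the computed loops satisfy
$$\sum_{\Lambda\in\mathcal L}(\operatorname{length}(\Lambda)+\tau)\le4D+2M+2\tau.$$

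Walk along the path and make one pass over every job. Then walk back to the depot. Assign each loop to one of its jobs, and perform it when the return walk reaches that job: rest for time $\tau$, and then go around the loop, making one pass over each of its jobs.

Every job receives all its passes, and any two of them are separated by a rest. The total time is at most
$$3D+p(J)+4D+2M+2\tau\le10M.\qquad∎$$

## 6 Other cooling behaviour

We now let the cooling rate depend on the job. This also covers individual maximum temperatures, since both rates of a job can be divided by its threshold.

**Theorem 3.** *For arbitrary job-dependent rates, Theorem 1 and Corollary 1 hold with $\gamma=O(\log(k+2))$ if $m=1$, and with $\gamma=O(\log(nk+2))$ for arbitrary $m$.*

In particular, on one machine the factor is constant whenever the number of passes per job is bounded, however different the cooling rates are. For this, one period of waiting has to serve jobs with many different cooling times. The next lemma pays for the trips from the waiting places to the jobs.

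**Lemma 6.** *Let $V\subseteq J$ be linearly ordered by priority, and let $\rho_j\ge0$ for $j\in V$. Suppose that $\hat x\ge0$ satisfies $\hat x(\delta(X))\ge1$ whenever $X\subseteq J$, $j\in V\cap X$, and all points of $X$ are at distance less than $\rho_j$ from $j$. Then one can compute in polynomial time a forest $F$ on $J$, of length at most $3d(\hat x)$, with the following property. Every component that meets $V$ has length at least $\rho_v$, where $v$ is its job of highest priority in $V$.*

*Proof.* We grow moats as in [9], starting from singleton clusters. The *leader* of a cluster is its job of highest priority in $V$, if there is one. A cluster is *active* if it has a leader $v$ and all its points are at distance less than $\rho_v$ from $v$. The set $J$ is not active, since $\hat x(\delta(J))=0$.

Raise a variable $\pi_X$ for all active clusters $X$ at the same speed. When an edge $uv$ between two clusters satisfies $\sum_{X:\,uv\in\delta(X)}\pi_X=d(u,v)$, select it and merge the clusters. Stop when no cluster is active. Then
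$$\sum_X\pi_X\le\sum_X\pi_X\,\hat x(\delta(X))\le d(\hat x).$$

Each $v\in V$ with $\rho_v>0$ starts as the leader of an active cluster. It loses this role at some merger and never regains it. The merged cluster then contains a *partner* for $v$, namely a job of $V$ with higher priority or a point at distance at least $\rho_v$ from $v$. Let $F$ be the union of the paths of selected edges that join these jobs to their partners. The top job of a component cannot have a partner of the first kind, which gives the lower bound on the length of the component.

The length of $F$ equals $\sum_X\pi_X|F\cap\delta(X)|$. Consider a moment with $b$ active clusters, and contract all current clusters. The path of a job that has already lost its role lies inside a cluster. What remains of $F$ is thus a forest formed by at most $b$ paths, each with an active end. It has at most $b$ inactive leaves.

In a forest, the sum of $\deg-2$ over the non-isolated vertices is at most $0$. Hence the degrees of the active clusters add up to at most $2b+b$. Integrating over time shows that the length of $F$ is at most $3\sum_X\pi_X$. ∎

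*Proof of Theorem 3.* The proof of Theorem 1 uses the common cooling rate only through Lemma 5. It therefore suffices to schedule a $t$-light set $A$, with witness $(x,y)$, within the stated multiple of $t$. Lemma 4 handles the mild jobs.

**One machine.** For each $u\in J$, let $u^*$ be a job of $A$ nearest to $u$. The *base schedule* walks around the doubled spanning tree of $A\cup\{o\}$, and for every $u\in J$ it rests at $u^*$ for time $4y_u$. It takes time at most $6t$. We process the hot jobs on excursions that interrupt these rests. An interrupted rest is resumed afterwards.

Fix a power of two $r\geq2$, and let $V=\{j\in A:r<k_j\le2r\}$. Give higher priority to jobs with larger $\tau_j$. For $j\in V$, let $\rho_j$ be the least radius for which the closed ball $B_j\subseteq J$ around $j$ satisfies $y(B_j)\ge r\tau_j/2$. This radius exists by (L3) with $X=J$.

If $X$ contains $j$ and lies within distance less than $\rho_j$ of $j$, then $y(X)<r\tau_j/2$, and (L3) gives $x(\delta(X))\ge r/2$. So Lemma 6 applies to $\hat x=2x/r$ and yields a forest of length at most $6t/r$.

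Let $Q$ be a component that meets $V$, with top job $v$ and length $d(Q)\ge\rho_v$. The rests that belong to points $u\in B_v$ add up to at least $2r\tau_v$. Mark $2r$ moments in these rests, one after every $\tau_v$ units of their accumulated length.

At each mark, the machine travels from its current position $u^*$ to $v$, walks around $Q$, and returns. On the way it makes a pass of length $p_j/(2r)$ over every $j\in Q\cap V$. Excursions with coinciding marks are made one after another. Since $\tau_j\le\tau_v$, the passes over $j$ are far enough apart. Within each rest the marks of $Q$ form an arithmetic progression, so the description has polynomial size.

We have $d(u^*,v)\le2d(u,v)\le2\rho_v$. An excursion therefore travels at most $4\rho_v+2d(Q)\le6d(Q)$, and all excursions for this value of $r$ travel at most $2r\cdot6\cdot6t/r=72t$. At most $\log_2(k+2)$ values of $r$ occur, and the total processing time is at most $t$.

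**Several machines.** A hot job with $k_j\tau_j\le t/n$ has $q_j\le p_j+t/n$. Such jobs can be finished on the spot, by tasks that last at most $t$ each and $2mt$ in total. Lemma 4 applies to them.

The other hot jobs have $t/(nk)<\tau_j\le t$. Split them into $O(\log(nk+2))$ classes, within each of which the cooling times differ by a factor of at most $2$. Raise every cooling time to the maximum of its class. Each class is then $2t$-light with witness $(x,2y)$; here we use that passing to a subset at most doubles $\operatorname{mst}$. Apply Lemma 5 to the classes one after another. The result remains feasible under the true, faster cooling. ∎

The main theorem does not depend on cooling being linear either. Under *Newton's law*, a job at temperature $T$ loses heat at rate $T/\tau$ at all times, and it gains heat at rate $\beta_j$ while it is processed.

**Corollary 2.** *Theorem 1 and Corollary 1 hold under Newton's law with a common $\tau$, for a larger absolute constant $\gamma$.*

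*Proof.* Keep the definitions of $k_j$ and $q_j$. In a feasible schedule a job loses heat at rate at most $1/\tau$, so Lemma 1 remains true. A job completed by time $t$ satisfies $d(o,j)+p_j\le t$ and $(k_j-1)\tau\le t$. Hence Lemma 2 remains true if its first constraint is imposed only when $d(o,j)+q_j>2t$.

Now consider the schedule of Lemma 5 for a $t$-light set. If $\tau\le2t$, then any two passes over a job are at least $\tau$ apart. Execute the schedule twice, with a pause of $\tau$ in between, and use only half of each pass. A pass now adds heat at most $1/2$, and each gap multiplies the temperature by at most $\exp(-1)<1/2$. So no job overheats.

If $\tau>2t$, then all jobs of the set are mild by (2). The pause in Lemma 4 lowers every temperature to at most $\exp(-2t/\tau)\le1-t/\tau$, which leaves room for the second round. ∎

## 7 Discussion and open questions

Travel times make the model of Lambers et al. [13] APX-hard. We have shown that, for a common cooling rate, it can still be approximated within a constant factor, for both of their objectives at once and on any number of machines. The reason is that the cut inequality (1), together with the obvious bounds, determines up to a constant factor how quickly a set of jobs can be completed. We have made no attempt to optimize the constant $\gamma$.

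The following questions remain open.

- Is there a constant-factor algorithm for job-dependent cooling rates? Theorem 3 falls short of this. Its one-machine algorithm uses separate trips for each value of $r$, and Section 2.1 shows that such an approach must lose a logarithmic factor.
- How close to the ratio of the metric TSP can the factor in Theorem 2 be brought?
- Is there an approximation scheme when the jobs lie in the plane?
- Does Theorem 1 extend to asymmetric travel times?

## References

1. Alamdari, S., E. Fata, S.L. Smith (2014), *Persistent monitoring in discrete environments: minimizing the maximum weighted latency between observations*, International Journal of Robotics Research 33, 138–154.
2. Bang-Jensen, J., A. Frank, B. Jackson (1995), *Preserving and increasing local edge-connectivity in mixed graphs*, SIAM Journal on Discrete Mathematics 8, 155–178.
3. Bérczi, K., M. Mnich, R. Vincze (2020), *A 3/2-approximation for the metric many-visits path TSP*, arXiv:2007.11389.
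4. Bérczi, K., M. Mnich, R. Vincze (2022), *Efficient approximations for many-visits multiple traveling salesman problems*, arXiv:2201.02054.
5. Blum, A., P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan, M. Sudan (1994), *The minimum latency problem*, Proceedings of STOC, 163–171.
6. Bosman, T., M. van Ee, Y. Jiao, A. Marchetti-Spaccamela, R. Ravi, L. Stougie (2022), *Approximation algorithms for replenishment problems with fixed turnover times*, Algorithmica 84, 2597–2621.
7. Frederickson, G.N., M.S. Hecht, C.E. Kim (1978), *Approximation algorithms for some routing problems*, SIAM Journal on Computing 7, 178–193.
8. Goemans, M.X., D.J. Bertsimas (1993), *Survivable networks, linear programming relaxations and the parsimonious property*, Mathematical Programming 60, 145–166.
9. Goemans, M.X., D.P. Williamson (1995), *A general approximation technique for constrained forest problems*, SIAM Journal on Computing 24, 296–317.
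10. Hoogeveen, J.A. (1991), *Analysis of Christofides' heuristic: some paths are more difficult than cycles*, Operations Research Letters 10, 291–295.
11. Imase, M., B.M. Waxman (1991), *Dynamic Steiner tree problem*, SIAM Journal on Discrete Mathematics 4, 369–384.
12. Jain, K. (2001), *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica 21, 39–60.
13. Lambers, R., R. Pendavingh, F. Spieksma, C.M.F. Swennenhuis (2023), *Scheduling jobs that change over time*, arXiv:2312.09683.
14. Leighton, F.T., B.M. Maggs, S.B. Rao (1994), *Packet routing and job-shop scheduling in O(congestion + dilation) steps*, Combinatorica 14, 167–186.
15. Leyman, P., S.T. Pham, P. De Causmaecker (2017), *The intermittent traveling salesman problem with different temperature profiles: greedy or not?*, arXiv:1701.08517.
16. Mettu, R.R., C.G. Plaxton (2003), *The online median problem*, SIAM Journal on Computing 32, 816–832.
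17. Pham, T., P. Leyman, P. De Causmaecker (2020), *The intermittent travelling salesman problem*, International Transactions in Operational Research 27, 525–548.
18. Post, I., C. Swamy (2015), *Linear programming-based approximation algorithms for multi-vehicle minimum latency problems*, Proceedings of SODA, 512–531.
19. *Weighted multi-robot patrolling: constant-factor approximations on trees*, preprint, arXiv:2612.48944.
20. *Directed k-tour, k-stroll, and orienteering: constant-factor approximations and the effect of time windows*, preprint, arXiv:2612.20885.
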